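# The Optimal Accuracy of Gradient Descent in Low-precision Number Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

Training in a low-precision number format perturbs both the gradients and the weight updates. For quasi-convex losses satisfying a Hölder condition of order $p$ with constant $L$, Cacciola et al. (2023) bound the resulting optimality gap by $L\Gamma^p$. With the best step size, their bound is $\Gamma\approx cR+\sqrt{2cS}$, where $R$ bounds the gradient error, $S$ the update error, and $c$ the distance to a minimizer. Under the same assumptions, we show that a compensated update attains
$$\Gamma_*=R\sqrt{c^2-S^2}+S\sqrt{1-R^2}\le cR+S .$$
In high dimension this value is optimal over all first-order methods, and we determine the exact worst-case number of iterations that a deterministic method needs for each accuracy above it. Stochastic rounding attains the same value without additional storage. On a fixed-point grid, every method, randomized or not, needs a number of iterations exponential in the dimension to go below it by a fixed amount.

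## 1 Introduction

Deep learning models are now routinely trained with numbers of sixteen bits or fewer. At this precision, rounding limits the loss that stochastic gradient descent (SGD) can reach. To choose a number format, one needs to know how much of this limit comes from the format and how much from the algorithm.

Cacciola et al. (2023) studied normalized gradient descent on quasi-convex losses, with an error of norm at most $R$ in each gradient and at most $S$ in each weight update. Their main theorem states that, on a domain of diameter $c$ and with step size $\eta$,
$$\liminf_{k\to\infty} f(w_k)\le f^*+L\,\Gamma_{\rm old}(\eta)^p,$$
where
$$\Gamma_{\rm old}(\eta)=\max\Big\{\frac\eta2(1+\rho^2),\ \frac\eta2(1-\rho^2)+c\rho\Big\},\qquad \rho=R+\frac S\eta. \tag{1}$$
Large steps overshoot and small steps are erased by rounding. The best compromise leaves a term of order $\sqrt{cS}$.

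We replace this term by one that is linear in $S$, with the optimal constant. The comparison is simplest in terms of angles. When $R+S/c<1$, the best value of (1) and our bound are, respectively,
$$\Gamma_0=c\sin\Big(\arcsin R+\arccos\big(1-\tfrac Sc\big)\Big),\qquad \Gamma_*=c\sin\Big(\arcsin R+\arcsin\tfrac Sc\Big).$$
If $R$ and $S/c$ are of the order of the unit roundoff $u$, the guaranteed gap falls from order $u^{p/2}$ to order $u^p$.

The square root is a real feature of the plain update under worst-case errors, whatever the step sizes (Proposition 4.1). Either the update or the rounding must therefore change, and we treat both options.

- A compensated update attains $\Gamma_*$ under arbitrary bounded errors (Theorem 4.1).
- For each target accuracy, an explicit scalar recursion gives the exact minimax number of iterations in high dimension. This number is finite precisely above $\Gamma_*$ (Theorem 4.2).
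- Stochastic rounding attains $\Gamma_*$ while storing only the weights (Theorem 4.3). A matching lower bound holds for all randomized methods on a fixed-point grid (Theorem 4.4).
- With unbiased gradient noise, compensation removes the gradient variance from the stochastic bound of Cacciola et al. (Theorem 4.5).

As in their work, the guarantees concern the best iterate or the limit inferior of the loss.

Section 2 reviews earlier work and Section 3 sets up the model. The results are stated in Section 4 and evaluated for common formats in Section 5. Section 6 concludes, and the proofs are in the Supplementary Materials.

## 2 Related works

Two devices are widely used to protect small updates from rounding, and neither is new here. The first is to keep the part of the update that rounding discards. It goes back to compensated summation (Kahan, 1965) and reappears as master weights (Courbariaux et al., 2015) and error feedback (Seide et al., 2014; Karimireddy et al., 2019). For smooth losses, Nikdan et al. (2026) show that compensation prevents the error from growing as the step size vanishes.

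The second device is stochastic rounding (Gupta et al., 2015). For convex losses and unbiased gradients with second moment at most $G^2$, Li et al. (2017) obtain the error floor $G\Delta\sqrt d/2$ on a grid of spacing $\Delta$. This is the convex counterpart of Theorem 4.3 at $R=0$, and our proof uses their observation that the rounding variance is proportional to the step size. Li and De Sa (2019) give dimension-free bounds under different assumptions. Kim and Park (2026) prove exponential hitting times for gradient descent with stochastic rounding on quadratics. Their lower bounds concern that algorithm, whereas ours concern all algorithms.

For quasi-convex losses, the normalized subgradient method was analyzed by Kiwiel (2001), and stochastic versions by Hazan et al. (2015) and Hu et al. (2016). A bounded gradient error produces a term $cR$, as shown by Nedić and Bertsekas (2010) in the convex case and by Hu et al. (2015) in the quasi-convex case. Hu et al. (2019) add iteration bounds. The closest work is Cacciola et al. (2023), who sharpen the bound of Hu et al. (2015) and include errors in the update. We know of no later improvement of (1) in their setting.

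Our deterministic lower bound uses the resisting-oracle technique of Nemirovsky and Yudin (1983). The exact minimax risk for error-free Lipschitz convex minimization is due to Drori and Teboulle (2016). Gösgens and Van Parys (2025) allow gradient errors with a total budget and keep the updates exact. They obtain asymptotically matching bounds for methods that satisfy a cone condition. Vasin and Gasnikov (2026) give lower bounds for smooth problems with relative gradient errors. To our knowledge, neither the threshold $\Gamma_*$ nor the exact iteration count under simultaneous gradient and update errors was known.

## 3 Preliminaries

### 3.1 Quasi-convexity

Let $\Omega\subset\mathbb R^d$ be closed and convex, with Euclidean projection $\mathsf P_\Omega$. We write $f^*$ for the minimum of $f$ on $\Omega$ and $\Omega^*$ for the set of minimizers, which we assume nonempty. Throughout, $w^*\in\Omega^*$ and $w_0\in\Omega$, and $\mathbb B(w,r)$ denotes a closed ball.

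**Definition 3.1.** A function $f:\mathbb R^d\to\mathbb R$ is *quasi-convex* if all its strict sublevel sets are convex. A vector $g$ is a *quasi-subgradient* of $f$ at $w$ if $\langle g,w'-w\rangle\le0$ whenever $f(w')<f(w)$.

**Definition 3.2.** The function $f$ satisfies the *Hölder condition* of order $p>0$ with constant $L>0$ if $f(w)-f^*\le L\operatorname{dist}(w,\Omega^*)^p$ for all $w\in\mathbb R^d$.

We call $f$ *admissible* if it is quasi-convex and satisfies this condition. A point $w$ is *$\Gamma$-accurate* if $f(w)<f^*+L\Gamma^p$.

### 3.2 Floating points

We use the error model of Cacciola et al. (2023). At $w_k$ the method receives a perturbed gradient $\hat g_k$. It proposes a point $\bar w_{k+1}$, which is then stored with an error:
$$\hat g_k=g_k+r_k,\qquad w_{k+1}=\mathsf P_\Omega(\bar w_{k+1}+s_k),\qquad \|r_k\|\le R,\quad\|s_k\|\le S. \tag{2}$$
Here $g_k$ is a unit quasi-subgradient at $w_k$, and the errors are otherwise arbitrary. In a floating-point format with unit roundoff $u$, the bound $S$ is about $u$ times the norm of the weights.

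The *plain update*, to which (1) applies, is $\bar w_{k+1}=w_k-\eta\hat g_k$. A *method* is any rule that computes $\bar w_{k+1}$ from the problem parameters and from $w_j$, $f(w_j)$ and $\hat g_j$ for $j\le k$. Our lower bounds allow exact function values, although our methods do not use them.

We assume that $R,S>0$ and $R^2+(S/c)^2<1$, and we write
$$\kappa=\sqrt{1-R^2},\qquad \bar c=\sqrt{c^2-S^2},\qquad\theta=\arcsin R,\qquad\varphi=\arcsin(S/c).$$
Then $\theta+\varphi<\pi/2$ and
$$\Gamma_*=R\bar c+\kappa S=c\sin(\theta+\varphi).$$

Let $v_k=\hat g_k/\|\hat g_k\|$. Expanding $\|\hat g_k-g_k\|^2\le R^2$ gives $2\langle g_k,\hat g_k\rangle\ge\|\hat g_k\|^2+\kappa^2\ge2\kappa\|\hat g_k\|$. Hence
$$\langle g_k,v_k\rangle\ge\kappa. \tag{3}$$

## 4 Main results

### 4.1 Deterministic analysis

The compensated update accumulates the steps in a vector $z_k$ and evaluates the gradient at its rounded version $w_k$. Starting from $z_0=w_0$, it reads
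$$z_{k+1}=\mathsf P_\Omega(z_k-\eta_kv_k+s'_k),\qquad w_{k+1}=\mathsf P_\Omega(z_{k+1}+s_k). \tag{4}$$
The term $s'_k$ allows the compensation itself to be inexact.

**Theorem 4.1.** *Let $f$ be admissible and let $\Omega\subset\mathbb B(w^*,c)$, which holds in particular if $\Omega$ has diameter $c$. Consider (4) with $\|r_k\|\le R$ and $\|s_k\|\le S$.*

*(a) If $s'_k=0$, $\eta_k>0$, $\eta_k\to0$ and $\sum_k\eta_k=\infty$, then*
$$\liminf_{k\to\infty}f(w_k)\le f^*+L\Big(R\sqrt{c^2-S^2}+S\sqrt{1-R^2}\Big)^p=f^*+L\Gamma_*^p .$$

*(b) If $\|s'_k\|\le S'$ and $\eta_k=\eta>0$, then*
$$\liminf_{k\to\infty}f(w_k)\le f^*+L\Big(\Gamma_*+\frac\eta2+\frac{cS'}\eta\Big)^p .$$

The proof is in Section 7.1.

**Remark.** It suffices to store $w_k$ and the residual $w_k-z_k$, whose norm is at most $S$. If the residual is updated with relative accuracy $u$, so that $S'\le u(S+\eta)$, then part (b) with $\eta=S$ gives $\Gamma_*+S/2+2uc$. The bound therefore stays linear in the precision when the residual is also kept in low precision.

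The next result compares $\Gamma_*$ with (1). It also shows that no choice of step sizes removes the square root from the plain update.

**Proposition 4.1.** *Suppose that $R+S/c<1$. Then*
$$\min_{\eta>0}\Gamma_{\rm old}(\eta)=\Gamma_0=R(c-S)+\kappa\sqrt{S(2c-S)}>\Gamma_* .$$
*Moreover, there are an admissible $f$ and a starting point in $\Omega=\mathbb B(w^*,c)\subset\mathbb R^2$ with the following property. For the plain update with any step sizes, even adaptive ones, some errors satisfying (2) give $f(w_k)=f^*+L\Gamma_0^p$ for all $k$.*

The proof is in Section 7.2.

We now turn to finitely many iterations. The domain may be unbounded, and $c$ only bounds the initial distance. Fix a target $\Gamma\in[\Gamma_*,c)$. For $a\ge0$ define
$$b(a)=\begin{cases}\sqrt{\Gamma^2-a^2},&a\le R\Gamma,\\[2pt](\Gamma-Ra)/\kappa,&a\ge R\Gamma,\end{cases}\qquad t(a)=\frac{\max\{a-R\Gamma,0\}}{R\kappa}.$$
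Let $D=R\Gamma+\kappa\sqrt{c^2-\Gamma^2}$, and set
$$a_0=0,\qquad a_{j+1}=\sqrt{a_j^2+\big(b(a_j)-S\big)^2},\qquad N(\Gamma)=\inf\{j:a_j>D\}. \tag{5}$$

Put $S_0=0$ and $S_k=S$ for $k\ge1$. When $N=N(\Gamma)$ is finite, let $A_0=D$ and $A_k=a_{N-k}$ for $1\le k\le N$. Starting from $z_0=w_0$, consider the method
$$z_{k+1}=\mathsf P_\Omega\Big(z_k-\frac{b(A_k)-S_k}{t(A_k)+S_k}\big[t(A_k)v_k+w_k-z_k\big]\Big),\qquad w_{k+1}=\mathsf P_\Omega(z_{k+1}+s_k). \tag{6}$$
Unlike (4), it also moves $z_k$ against the last rounding error.

**Theorem 4.2.** *Let $\Gamma\in[\Gamma_*,c)$ and $N=N(\Gamma)$.*

*(a) Suppose that $N$ is finite, $f$ is admissible and $\|w_0-w^*\|\le c$. For all errors satisfying (2), one of the iterates $w_0,\dots,w_N$ of (6) is $\Gamma$-accurate.*

*(b) Let $0\le K<N$, $d\ge2K+1$ and $\Omega=\mathbb R^d$. For every deterministic method, there are an admissible $f$ with $\operatorname{dist}(w_0,\Omega^*)\le c$ and errors satisfying (2) such that none of $w_0,\dots,w_K$ is $\Gamma$-accurate. If $p\ge1$, then $f$ can be taken convex.*

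The proof is in Section 7.3. Thus $N(\Gamma)$ is exactly the dimension-free minimax number of updates.

**Corollary 4.2.1.** *We have $N(\Gamma_*)=\infty$. For $0<\varepsilon<c-\Gamma_*$,*
$$N(\Gamma_*+\varepsilon)\le1+\min\Big\{\frac{c^2}{\varepsilon^2},\ \frac{4c}{R\varepsilon}\Big\}.$$

**Remark.** For fixed $R$, the excess over $\Gamma_*$ after $K$ updates is $O(1/K)$. Some condition on the dimension is needed in part (b), because in fixed dimension a method with enough time could search the ball $\mathbb B(w_0,c)$ exhaustively.

### 4.2 Stochastic analysis

With stochastic rounding, the second vector is unnecessary. Let $\mathbb F\subset\mathbb R$ be a fixed-point or floating-point format, and let $\Omega$ be a product of closed intervals. Assume that each point of each interval lies between two elements of $\mathbb F$ that belong to that interval and are at most $\Delta$ apart. In the next two theorems,
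$$S=\Delta\sqrt d/2 ,$$
which is the usual error bound for rounding to nearest.

The map $\operatorname{SR}$ rounds each coordinate independently to one of its two neighbours in $\mathbb F$, with the probabilities that preserve the mean. From $w_0\in\mathbb F^d\cap\Omega$, iterate
$$w_{k+1}=\operatorname{SR}\big(\mathsf P_\Omega(w_k-\eta v_k)\big),\qquad0<\eta\le S. \tag{7}$$
The gradient errors satisfy $\|r_k\|\le R$. They may be biased and may depend on the past.

**Theorem 4.3.** *Let $f$ be admissible and consider (7).*

*(a) If $\Omega\subset\mathbb B(w^*,c)$, then $\liminf_kf(w_k)\le f^*+L\Gamma_*^p$ almost surely. For every $\varepsilon>0$, the index of the first $(\Gamma_*+\varepsilon)$-accurate iterate has expectation at most $c^2/(2\eta\varepsilon)$.*

*(b) Suppose instead that $\|w_0-w^*\|\le c$ and $S\le c/2$. Let $0<\varepsilon\le c$ and $K\ge3c^2/(\eta\varepsilon)$. Then one of $w_0,\dots,w_K$ is $(\Gamma_*+\varepsilon)$-accurate with probability at least*
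$$1-\exp\Big(-\frac{d\,\eta\,\varepsilon^2}{32\,c\,S^2}\Big).$$

The proof is in Section 7.4. The matching lower bound involves no adversarial update errors. It only requires the iterates to be representable.

**Theorem 4.4.** *Let $d\ge2$, $\Omega=\mathbb R^d$, $w_0=0$, $0<\varepsilon<\Gamma_*$ and $K\ge0$. Consider any randomized method that chooses its iterates freely in $\Delta\mathbb Z^d$, with unlimited memory and exact internal arithmetic. There are an admissible $f$ with $\|w^*\|=c$ and gradient errors of norm at most $R$ such that*
$$\mathbb P\big(\text{one of }w_0,\dots,w_K\text{ is }(\Gamma_*-\varepsilon)\text{-accurate}\big)\le2(K+1)\exp\Big(-\frac{(d-1)\varepsilon^2}{8c^2}\Big).$$

The proof is in Section 7.5.

**Remark.** Fix $c$, $R$ and $S\le c/2$, and let $d$ grow. With probability tending to one, (7) reaches any accuracy above $\Gamma_*$ in a number of steps independent of $d$. Any accuracy below $\Gamma_*$ requires exponentially many steps in the worst case, for every method.

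Finally, we replace the bounds in (2) by moment conditions. Let $\mathcal F_k$ be the history up to the computation of $w_k$. Let $g_k$ be almost surely a unit quasi-subgradient at $w_k$, and assume
$$\mathbb E[r_k\mid\mathcal F_k]=0,\qquad\mathbb E[\|r_k\|^2\mid\mathcal F_k]\le d\sigma_r^2,\qquad\mathbb E[\|s_k\|^2\mid\mathcal F_k]\le d\sigma_s^2. \tag{8}$$

**Theorem 4.5.** *Let $f$ be admissible and measurable, and assume (8). Let $z_0=w_0$ and*
$$z_{k+1}=\mathsf P_\Omega(z_k-\eta_k\hat g_k),\qquad w_{k+1}=\mathsf P_\Omega(z_{k+1}+s_k),$$
*where the deterministic steps $\eta_k$ decrease to zero and $\sum_k\eta_k=\infty$. Then, almost surely,*
$$\liminf_{k\to\infty}f(w_k)\le f^*+L\big(\sqrt d\,\sigma_s\big)^p .$$
*Under (8), no method can guarantee a smaller value.*

The proof is in Section 7.6.

**Remark.** At its best step size, Theorem 4.3 of Cacciola et al. (2023) has $\sqrt d\,\sigma_s\sqrt{1+d\sigma_r^2}$ in place of $\sqrt d\,\sigma_s$. It also requires the update errors to be i.i.d. and centred.

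## 5 Numerical comparison

The table evaluates the two closed-form bounds for $R=S/c=u$. The entries are worst-case guarantees, and no training experiment is involved.

| Format | $u$ | Earlier bound $\Gamma_0/c$ | Optimal bound $\Gamma_*/c$ | Ratio |
|---|---|---|---|---|
| FP8 (E4M3) | $2^{-4}$ | $4.06\times10^{-1}$ | $1.25\times10^{-1}$ | $3.3$ |
| Bfloat16 | $2^{-8}$ | $9.22\times10^{-2}$ | $7.81\times10^{-3}$ | $11.8$ |
| Float16 | $2^{-11}$ | $3.17\times10^{-2}$ | $9.77\times10^{-4}$ | $32.5$ |
| Float32 | $2^{-24}$ | $3.45\times10^{-4}$ | $1.19\times10^{-7}$ | $2.9\times10^3$ |

The bound on the optimality gap improves by the $p$-th power of the ratio. For a given small target, about half as many significand bits suffice.

## 6 Conclusion

For quasi-convex Hölder losses in high dimension, gradient and update errors limit the attainable gap to exactly $L\Gamma_*^p$. The square root in the earlier bound comes from the plain update under worst-case rounding. Compensation and stochastic rounding both remove it and reach the optimal constant. We leave open whether a deterministic method that stores only the weights can do the same in a dimension-free number of steps.

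---

# Supplementary Materials

## 7 Proofs

Two lemmas are used repeatedly. The first is standard (Kiwiel, 2001, Lemma 6), and we include its short proof.

**Lemma 7.1.** *Let $f$ be admissible, let $\Gamma>0$, and let $g$ be a unit quasi-subgradient at a point $w$ that is not $\Gamma$-accurate. Then $\langle g,w-w^*\rangle\ge\Gamma$.*

*Proof.* For $0\le\gamma<\Gamma$ we have $f(w^*+\gamma g)\le f^*+L\gamma^p<f(w)$. Hence $\langle g,w^*+\gamma g-w\rangle\le0$. Let $\gamma\uparrow\Gamma$. ∎

Since the cosine decreases on $[0,\pi/2]$, comparing derivatives in $\alpha$ gives
$$\sin(\alpha-\theta)-\sin\varphi\ \ge\ \sin\alpha-\sin(\theta+\varphi)\qquad\text{for }\theta+\varphi\le\alpha\le\pi/2. \tag{9}$$

**Lemma 7.2.** *Let $g,v$ be unit vectors with $\langle g,v\rangle\ge\kappa$, and let $\varepsilon\ge0$. If $\|y\|\le c$ and $\langle g,y\rangle\ge\Gamma_*+\varepsilon$, then $\langle v,y\rangle\ge S+\varepsilon$.*

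*Proof.* Append a zero coordinate to $g$ and $v$, and append a coordinate to $y$ so that $\|y\|=c$. The inner products in the statement do not change.

Write $\langle g,y\rangle=c\sin\alpha$ with $\theta+\varphi\le\alpha\le\pi/2$. The angle between $y$ and $g$ is $\pi/2-\alpha$, and the angle between $g$ and $v$ is at most $\theta$. The triangle inequality for angles gives $\langle v,y\rangle\ge c\sin(\alpha-\theta)$. By (9), this is at least $S+\varepsilon$. ∎

### 7.1 Proof of Theorem 4.1

Put $x_k=z_k-w^*$, and take $S'=0$ in part (a). Since $z_k\in\Omega$ and the projection is nonexpansive, $\|w_k-z_k\|\le S$.

Fix $\varepsilon>0$, and suppose that $w_k$ is not $(\Gamma_*+\varepsilon)$-accurate. Lemma 7.1, (3) and Lemma 7.2 give $\langle v_k,w_k-w^*\rangle\ge S+\varepsilon$. Hence $\langle v_k,x_k\rangle\ge\varepsilon$.

We also have $\|x_{k+1}\|\le\|x_k-\eta_kv_k\|+S'$ and $\|x_{k+1}\|\le c$. Together these imply $\|x_{k+1}\|^2\le\|x_k-\eta_kv_k\|^2+2cS'$. Therefore
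$$\|x_{k+1}\|^2\le\|x_k\|^2-2\eta_k\varepsilon+\eta_k^2+2cS'. \tag{10}$$

Take any $\varepsilon>0$ in part (a), and any $\varepsilon>\eta/2+cS'/\eta$ in part (b). If (10) held for all large $k$, summing it would give $\|x_k\|^2\to-\infty$. So infinitely many iterates are $(\Gamma_*+\varepsilon)$-accurate. Letting $\varepsilon$ decrease to its lower limit proves both parts. ∎

### 7.2 Proof of Proposition 4.1

The second term in (1) equals
$$R(c-S)+\frac{\eta\kappa^2}2+\frac{S(2c-S)}{2\eta}.$$
Its minimum is $\Gamma_0$, attained at $\eta=\sqrt{S(2c-S)}/\kappa$.

Let $\psi=\arccos(1-S/c)$, so that $\Gamma_0=c\sin(\theta+\psi)$. The assumption $R+S/c<1$ means that $\theta+\psi<\pi/2$. At the minimizing step we then have $\eta R=c\sin\psi\tan\theta<c\cos\psi=c-S$, that is, $\eta\rho<c$. The first term in (1) minus the second is $\rho(\eta\rho-c)<0$. Hence $\min_\eta\Gamma_{\rm old}(\eta)=\Gamma_0$. Since $\cos\psi<\cos\varphi$, we have $\psi>\varphi$, and so $\Gamma_0>\Gamma_*$.

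For the example, take $w^*=0$, $f(w)=L\min\{\|w\|,\Gamma_0\}^p$ and $\|w_0\|=c$. This function is admissible. Suppose that $\|w_k\|=c$. Let $g_k$ and $v_k$ be the counterclockwise rotations of $w_k/c$ through the angles $\pi/2-\psi-\theta$ and $\pi/2-\psi$, respectively.

The strict sublevel set at $w_k$ is the open disc of radius $\Gamma_0$, and $\langle g_k,w_k\rangle=\Gamma_0$. So $g_k$ is a quasi-subgradient. Return $\hat g_k=\kappa v_k$, which is at distance $R$ from $g_k$.

The line through $w_k$ in direction $v_k$ is at distance $c\cos\psi=c-S$ from the origin. Thus $\|\bar w_{k+1}\|\ge c-S$ for every step size. The error $s_k=S\bar w_{k+1}/\|\bar w_{k+1}\|$ then gives $\|w_{k+1}\|=c$, and the claim follows by induction. ∎

### 7.3 Proof of Theorem 4.2

**Lemma 7.3.** *Let $\Gamma\in[\Gamma_*,c)$.*

*(i) The function $b$ is concave and decreasing, and $a^2+b(a)^2$ is nondecreasing in $a$.*

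*(ii) We have $D^2+b(D)^2=c^2$ and $b(D)\ge S+\Gamma-\Gamma_*$. If $\Gamma=\Gamma_*$, then $b(D)=S$.*

*(iii) For $a\ge0$, $b=b(a)$ and $t=t(a)$,*
$$(b+t)^2+a^2=(\Gamma+\kappa t)^2,\qquad(b+t)b+a^2=\Gamma(\Gamma+\kappa t),\qquad a\le R(\Gamma+\kappa t).$$

*Proof.* (i) The graph of $b$ is a circular arc continued by its tangent. For $a\le R\Gamma$, the function $a^2+b^2$ is constant. For $a\ge R\Gamma$, its derivative is $2a-2Rb/\kappa$, which is nonnegative because $b\le\kappa\Gamma$.

(ii) Write $\Gamma=c\sin\alpha$ with $\theta+\varphi\le\alpha<\pi/2$. Then $D=c\cos(\alpha-\theta)>R\Gamma$ and $b(D)=c\sin(\alpha-\theta)$. Now apply (9).

(iii) For $a\le R\Gamma$ we have $t=0$ and $a^2+b^2=\Gamma^2$. For $a\ge R\Gamma$ we have $\Gamma+\kappa t=a/R$ and $b+t=\kappa a/R$. In both cases the claims follow by substitution. ∎

**Lemma 7.4.** *Let $0\le a\le D$ and $0\le\sigma\le S$, with $T=t(a)+\sigma>0$. Put $h=b(a)-\sigma$ and $\mu=h/T$. Let $g,v$ be unit vectors with $\langle g,v\rangle\ge\kappa$. If $\|e\|\le\sigma$ and $\langle g,x+e\rangle\ge\Gamma$, then*
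$$\|x-\mu(t(a)v+e)\|^2-a^2\le(1+\mu)\big(\|x\|^2-a^2-h^2\big).$$

*Proof.* By Lemma 7.3(i) and (ii), $\mu\ge0$. Write $t=t(a)$ and $m=tv+e$. Then $\|m\|\le T$ and $\|x+m\|\ge\langle g,x+m\rangle\ge\Gamma+\kappa t$. Since $b(a)+t=h+T$, Lemma 7.3(iii) gives $\|x+m\|^2\ge(h+T)^2+a^2$. Hence
$$\begin{aligned}\|x-\mu m\|^2&=(1+\mu)\|x\|^2-\mu\|x+m\|^2+\mu(1+\mu)\|m\|^2\\&\le(1+\mu)\|x\|^2-\mu a^2-\mu h^2-2\mu hT+\mu^2T^2\\&=(1+\mu)\|x\|^2-\mu a^2-(1+\mu)h^2,\end{aligned}$$
where the last step uses $\mu T=h$. Subtracting $a^2$ gives the claim. ∎

#### 7.3.1 Intuition behind Lemma 7.4

The method maintains a ball around $z_k$ that contains $w^*$, in the spirit of the geometric descent of Bubeck et al. (2015). An exact gradient at an inaccurate point would exclude a half-space. An inexact one still excludes, for every $t\ge0$, the open ball with centre $w_k+tv_k$ and radius $\Gamma+\kappa t$. Lemma 7.4 encloses what remains in a smaller ball. The estimate is tight when the rounding error is parallel to $v_k$, and the lower bound uses this error.

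#### 7.3.2 Proof of part (a)

Suppose that none of $w_0,\dots,w_N$ is $\Gamma$-accurate. Put $x_k=z_k-w^*$ and $e_k=w_k-z_k$, so that $\|e_k\|\le S_k$. By Lemma 7.1, $\langle g_k,x_k+e_k\rangle\ge\Gamma$.

We have $A_k\le D$ by the definition of $N$. Also $t(A_k)+S_k>0$, because $t(D)>0$ and $S>0$. Lemma 7.4 and the nonexpansiveness of the projection therefore give, for $0\le k\le N$ and some $\mu_k\ge0$,
$$\|x_{k+1}\|^2-A_k^2\le(1+\mu_k)\Big(\|x_k\|^2-A_k^2-\big(b(A_k)-S_k\big)^2\Big).$$

For $k=0$, the last factor is $\|x_0\|^2-c^2\le0$. Hence $\|x_1\|\le D<a_N$.

For $1\le k\le N$, the last factor is $\|x_k\|^2-a_{N-k+1}^2$, by (5). Induction gives $\|x_{k+1}\|^2<a_{N-k}^2$. At $k=N$ this reads $\|x_{N+1}\|^2<0$, a contradiction. ∎

#### 7.3.3 Proof of part (b)

Translate so that $w_0=0$. For $0\le k\le K$ define
$$B_k=a_{K-k},\qquad b_k=b(B_k),\qquad t_k=t(B_k),\qquad h_k=b_k-S_k,\qquad\lambda_k=\frac{b_k+t_k}{\Gamma+\kappa t_k}.$$
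Since $K<N$, we have $B_k\le D$. Hence $b_k\ge S$ and $\lambda_k>0$. By (5), $\sum_{i=k+1}^Kh_i^2=B_k^2$.

*The function.* Given orthonormal vectors $\xi_0,\dots,\xi_K$, set
$$w^*=-\sum_{k=0}^Kh_k\xi_k,\qquad n_k=\frac{(b_k+t_k)\xi_k+\sum_{i>k}h_i\xi_i}{\Gamma+\kappa t_k},\qquad\ell_k(w)=\langle n_k,w-w^*\rangle.$$
By Lemma 7.3(iii),
$$\|n_k\|=1,\qquad\|n_k-\lambda_k\xi_k\|=\frac{B_k}{\Gamma+\kappa t_k}\le R. \tag{11}$$

Let $F=\max\{0,\ell_0,\dots,\ell_K\}$ and $f=LF^p$. The function $F$ is convex, nonnegative and 1-Lipschitz, and it vanishes at $w^*$. So $f$ is admissible with $f^*=0$, and $f$ is convex if $p\ge1$. By Lemma 7.3(i) and (ii),
$$\|w^*\|^2=B_0^2+b(B_0)^2\le D^2+b(D)^2=c^2.$$
If $\ell_j(w)=F(w)$, then $n_j$ is a quasi-subgradient of $f$ at $w$. Indeed, $f(w')<f(w)$ implies $\ell_j(w')\le F(w')<\ell_j(w)$.

*The rounding errors.* We choose the vectors $\xi_k$ during the run. Let $\xi_0$ be any unit vector. Once the method has proposed $\bar w_k$, where $1\le k\le K$, choose a unit vector $\xi_k$ orthogonal to $\xi_0,\dots,\xi_{k-1}$ and to $\bar w_1,\dots,\bar w_k$. This is possible because $d\ge2K+1$. Set $s_{k-1}=S\xi_k$, so that $w_k=\bar w_k+S\xi_k$.

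However the run continues, we have
$$\langle\xi_k,w_k\rangle=S_k,\qquad\langle\xi_i,w_k\rangle=0\quad\text{for }i>k. \tag{12}$$
By (12) and Lemma 7.3(iii),
$$\ell_k(w_k)=\frac{(b_k+t_k)b_k+B_k^2}{\Gamma+\kappa t_k}=\Gamma,\qquad\ell_j(w_k)=\Gamma-\lambda_jS<\Gamma\quad\text{for }j>k.$$

*The replies.* By (12), each value $\ell_j(w_k)$ depends only on the fixed scalars and on the numbers $\langle\xi_i,w_k\rangle$ with $i\le k$. So $F(w_k)$ is determined at time $k$. It is at least $\Gamma$, and it equals $\ell_j(w_k)$ for some $j\le k$. For the least such $j$, return the value $LF(w_k)^p$ and the vector $\hat g_k=\lambda_j\xi_j$.

These replies do not depend on $\xi_{k+1},\dots,\xi_K$, so the construction is well defined. By (11), they satisfy (2) for the final function, with $g_k=n_j$. Finally, $f(w_k)\ge L\Gamma^p$ for every $k\le K$. ∎

#### 7.3.4 Proof of Corollary 4.2.1

By Lemma 7.3(i), the function
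$$a\mapsto a^2+(b(a)-S)^2=\big(a^2+b(a)^2\big)-2Sb(a)+S^2$$
is nondecreasing. If $\Gamma=\Gamma_*$, its value at $D$ is $D^2$. By induction $a_j\le D$ for all $j$, so $N(\Gamma_*)=\infty$.

Now let $\Gamma=\Gamma_*+\varepsilon$, and let $n$ be any index with $a_n\le D$. It suffices to show that $n\le c^2/\varepsilon^2$ and $n\le4c/(R\varepsilon)$.

For $j\le n$ we have $b(a_j)-S\ge b(D)-S\ge\varepsilon$. Hence $n\varepsilon^2\le a_n^2\le c^2$, which is the first bound.

For $0\le a<D$, the concavity of $b$ and the inequality $D\ge R\Gamma$ give
$$\frac{b(a)-b(D)}{D-a}\ge\frac{b(0)-b(R\Gamma)}{R\Gamma}=\frac{1-\kappa}R\ge\frac R2 .$$
Put $\beta=R/(4c)$ and $q_j=\varepsilon+\beta(D^2-a_j^2)$. Since $D+a_j\le2c$, we get $b(a_j)-S\ge q_j\ge\varepsilon$ for $j\le n$. For $j<n$, (5) then gives $q_{j+1}\le q_j-\beta q_j^2$, and so $1/q_{j+1}\ge1/q_j+\beta$. Thus $n\beta\le1/q_n\le1/\varepsilon$, which is the second bound. ∎

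### 7.4 Proof of Theorem 4.3

Let $V_k=\|w_k-w^*\|^2$ and $x=\mathsf P_\Omega(w_k-\eta v_k)$. Write $\mathbb E_k$ for the expectation conditional on everything determined before $x$ is rounded.

Let $q_i$ be the distance from the coordinate $x_i$ to $\mathbb F$. Since $w_k\in\mathbb F^d\cap\Omega$, we have $\sum_iq_i^2\le\|x-w_k\|^2\le\eta^2$. With $\nu=S/\eta\ge1$, the variance of the $i$-th rounded coordinate is at most
$$q_i(\Delta-q_i)\le(\nu-1)q_i^2+\frac{\Delta^2}{4\nu}.$$
The variances therefore sum to at most $(\nu-1)\eta^2+S^2/\nu=2S\eta-\eta^2$. The rounding is unbiased and the projection is nonexpansive, so
$$\|x-w^*\|^2\le\mathbb E_kV_{k+1}\le V_k-2\eta\big(\langle v_k,w_k-w^*\rangle-S\big). \tag{13}$$

*Part (a).* Fix $n\ge0$ and $\varepsilon>0$. Let $\tau$ be the first index $k\ge n$ at which $w_k$ is $(\Gamma_*+\varepsilon)$-accurate. For $n\le k<\tau$, Lemmas 7.1 and 7.2 together with (13) give $\mathbb E_kV_{k+1}\le V_k-2\eta\varepsilon$.

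Hence $V_{k\wedge\tau}+2\eta\varepsilon\,((k\wedge\tau)-n)$, for $k\ge n$, is a nonnegative supermartingale. It follows that $\mathbb E[\tau-n]\le c^2/(2\eta\varepsilon)$. In particular, $\tau$ is almost surely finite for all $n$ and all rational $\varepsilon>0$. This proves (a).

*Part (b).* Define $c_1>0$ by $c_1^2=(\bar c+\varepsilon/2)^2+S^2$. Since $S\le c/2$ and $\varepsilon\le c$,
$$c_1^2\ge c^2+c\varepsilon/2,\qquad c_1+S\le c+\varepsilon/2+S\le2c.$$
Let $\tau$ be the first $k$ at which $w_k$ is $(\Gamma_*+\varepsilon)$-accurate or $V_k>c_1^2$.

Replacing $c$ by $c_1$ increases $\Gamma_*$ by $R\varepsilon/2\le\varepsilon/2$. So for $k<\tau$, Lemma 7.1 and Lemma 7.2 with radius $c_1$ give $\langle v_k,w_k-w^*\rangle\ge S+\varepsilon/2$. By (13), $\mathbb E_kV_{k+1}\le V_k-\eta\varepsilon$ and $\|x-w^*\|\le c_1$.

Conditionally, $V_{k+1}$ is a sum of $d$ independent terms. The $i$-th term ranges over an interval of length $l_i\le\Delta(2|x_i-w_i^*|+\Delta)$. Thus
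$$\Big(\sum_il_i^2\Big)^{1/2}\le2\Delta(c_1+S)\le4\Delta c .$$
Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2l^2/8}$ when $X$ ranges over an interval of length $l$. With $\lambda=\eta\varepsilon/(4\Delta^2c^2)$, it gives, for $k<\tau$,
$$\mathbb E_ke^{\lambda(V_{k+1}-V_k)}\le e^{-\lambda\eta\varepsilon+2\lambda^2\Delta^2c^2}=e^{-\lambda\eta\varepsilon/2}.$$
So $M_k=\exp\big(\lambda V_{k\wedge\tau}+\lambda\eta\varepsilon(k\wedge\tau)/2\big)$ is a supermartingale with $M_0\le e^{\lambda c^2}$.

Suppose that none of $w_0,\dots,w_K$ is $(\Gamma_*+\varepsilon)$-accurate. If $\tau\le K$, then $V_\tau>c_1^2\ge c^2+c\varepsilon/2$. If $\tau>K$, we use $\eta\varepsilon K/2\ge3c^2/2\ge c^2+c\varepsilon/2$. In both cases $M_K\ge e^{\lambda(c^2+c\varepsilon/2)}$. By Markov's inequality, this event has probability at most $e^{-\lambda c\varepsilon/2}$. Substituting $\Delta^2=4S^2/d$ gives the stated bound. ∎

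### 7.5 Proof of Theorem 4.4

Let $z=(\Delta/2,\dots,\Delta/2)$. Then $\|z\|=S$, and every grid point $w$ satisfies $\|w-z\|\ge S$. Draw $\xi$ uniformly from the unit sphere of the hyperplane $z^\perp$, and set
$$w^*=z-\bar c\,\xi,\qquad\Gamma=\Gamma_*-\varepsilon,\qquad f(w)=L\min\{\|w-w^*\|,\Gamma\}^p.$$
Then $f$ is admissible and $\|w^*\|=c$.

For a grid point $w$, let $v=v(w)=(w-z)/\|w-z\|$. Put $\delta=\varepsilon/(2c)$, and call $w$ *typical* if $|\langle v,\xi\rangle|\le\delta$. At a typical point, let $\xi_\perp=\xi-\langle v,\xi\rangle v$, so that $\|\xi_\perp\|\ge1-\delta>0$. The unit vector $g=\kappa v+R\,\xi_\perp/\|\xi_\perp\|$ satisfies
$$\langle g,w-w^*\rangle=\kappa\|w-z\|+\bar c\big(\kappa\langle v,\xi\rangle+R\|\xi_\perp\|\big)\ge\kappa S+R\bar c-2\bar c\delta\ge\Gamma .$$
Hence $\|w-w^*\|\ge\Gamma$, so $f(w)=L\Gamma^p$ and $w$ is not $\Gamma$-accurate. The strict sublevel set at $w$ is the open ball of radius $\Gamma$ around $w^*$, so $g$ is a quasi-subgradient.

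At a typical point the oracle returns $\hat g=\kappa v(w)$, whose error has norm $R$. At any other point it returns an exact unit quasi-subgradient.

Fix the random bits of the method. Consider the reference run in which every query $w$ receives the value $L\Gamma^p$ and the vector $\kappa v(w)$. Its first $K+1$ queries do not depend on $\xi$. If they are all typical, then by induction the true run makes the same queries, and none of them is $\Gamma$-accurate.

For $\xi$ uniform on the unit sphere of $\mathbb R^n$, a fixed vector $y$ with $\|y\|\le1$, and $0<\delta<1$, the spherical cap bound states that $\mathbb P(\langle y,\xi\rangle>\delta)\le e^{-n\delta^2/2}$ (Ball, 1997, Lemma 2.2). Apply it with $n=d-1$ to the projections of $\pm v(w)$ onto $z^\perp$. By a union bound, some reference query is atypical with probability at most $2(K+1)e^{-(d-1)\delta^2/2}$.

This bound holds for every value of the random bits. By Fubini's theorem, there is a fixed $\xi$ for which it bounds the success probability of the method. ∎

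### 7.6 Proof of Theorem 4.5

Put $\sigma=\sqrt d\,\sigma_s$ and $G=1+\sqrt d\,\sigma_r$, and define
$$U_k=\|z_k-w^*\|^2+2\eta_k\|w_k-z_k\|.$$
By (8), each $U_k$ is integrable and $\mathbb E[\|\hat g_k\|^2\mid\mathcal F_k]\le G^2$.

Fix $\varepsilon>0$, and take any $n$ with $\eta_nG^2\le\varepsilon$. Let $\tau$ be the first index $k\ge n$ at which $w_k$ is $(\sigma+\varepsilon)$-accurate. For $n\le k<\tau$, Lemma 7.1 gives
$$\langle g_k,z_k-w^*\rangle\ge\sigma+\varepsilon-\|w_k-z_k\|.$$
Since $r_k$ is conditionally centred,
$$\mathbb E[\|z_{k+1}-w^*\|^2\mid\mathcal F_k]\le U_k-2\eta_k(\sigma+\varepsilon)+\eta_k^2G^2 .$$
Moreover $\|w_{k+1}-z_{k+1}\|\le\|s_k\|$ and $\eta_{k+1}\le\eta_k$, so
$$\mathbb E[2\eta_{k+1}\|w_{k+1}-z_{k+1}\|\mid\mathcal F_k]\le2\eta_k\sigma .$$
Adding the last two inequalities gives $\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-\eta_k\varepsilon$ for $n\le k<\tau$. Stopping at $\tau$, we obtain
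$$\varepsilon\,\mathbb E\sum_{n\le k<\tau}\eta_k\le\mathbb EU_n<\infty .$$
Since $\sum_k\eta_k=\infty$, the index $\tau$ is almost surely finite. This holds for all rational $\varepsilon>0$ and all large $n$, which proves the bound.

For optimality, take $\Omega=\mathbb R^d$ and $f(w)=L\|w-w^*\|^p$. Whatever the method proposes, let $s_k$ have norm $\sigma$ and satisfy $\langle s_k,\bar w_{k+1}-w^*\rangle\ge0$. With $r_k=0$, the conditions (8) hold, and $f(w_k)\ge L\sigma^p$ for every $k\ge1$. ∎
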